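\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\LL}{\mathbf{L}}

\begin{document}

\title[Entry substitutability]{Entry substitutability: a maximal domain for stable childcare allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the allocation of childcare places over $T$ periods. Each facility keeps one priority order throughout, and families rank attendance plans that may involve late entry, early exit and transfers. We introduce a condition on preferences, entry substitutability, under which a stable matching exists and can be found with polynomially many choice queries. With two periods and at least five facilities, the condition defines the largest domain that guarantees stability and contains the domain of Atay and Romero-Medina (2023), which it strictly extends. For any $T$ and at least $2T+1$ facilities, it defines a maximal domain. Under one further monotonicity condition, which cannot be dropped, our mechanism cannot be manipulated by any group of families who want a single uninterrupted stay through the last period.
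\end{abstract}

\maketitle

\hfill\emph{``Quien fue a Sevilla perdi\'o su silla.''}\footnote{Spanish proverb: whoever went to Seville lost his seat.}

\section{Introduction}

A family that applies for childcare is making plans for several years. A place this year is worth less if the child must leave next year, so places in different years can be complements, and complements can rule out stable matchings. A city that allocates the years jointly must therefore decide which plans, and which rankings of them, families may submit.

Motivated by admissions in Madrid, \citet{arm} give an answer for two periods and priorities that do not change over time. In their domain $\PP$, a family wants either a second-period place alone or a place at one school in both periods. Their main theorem is that a stable matching exists on $\PP$, and they add that a version of deferred acceptance is strategy-proof there. The domain leaves out some ordinary wishes. A family cannot trade an early start against a better school. It cannot accept a first-year place at a school that has no room for the child in the second year. Nor can it plan a move from the local nursery to another school.

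This paper determines how far the existence theorem extends. We allow any number $T$ of periods and describe a plan by the dates at which the child enters and leaves each school. We also sort the seats open to a family by their \emph{horizon}, the last period until which the child could stay. Our condition, \emph{entry substitutability}, concerns a family that loses seats of some horizon while its seats of longer horizon are unchanged. At the remaining seats of that horizon, the family must neither cancel an entry nor add an exit. We write $\PP^*$ for the resulting domain. It contains $\PP$, as well as preferences expressing each of the three wishes above.

We make three contributions. First, a stable matching exists on $\PP^*$ for every $T$, and a backward version of deferred acceptance finds one with polynomially many choice queries (Theorem~\ref{thm:stable}). Second, if preferences also satisfy \emph{attendance monotonicity}, the mechanism cannot be manipulated by any group of families who want one uninterrupted stay through period $T$ (Theorem~\ref{thm:sp}). This covers every family in $\PP$. No stable mechanism can extend the guarantee to all families (Remark~\ref{rem:sp}).

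Third, both conditions are necessary (Theorem~\ref{thm:max} and Proposition~\ref{pro:am}). With two periods and at least five schools, a domain containing $\PP$ guarantees a stable matching \emph{if and only if} it is contained in $\PP^*$. For general $T$ and at least $2T+1$ schools, the same holds for domains that contain all preferences for a single stay lasting as long as possible.

\subsection{Related literature}

The closest paper is \citet{arm}. Our Theorems~\ref{thm:stable} and~\ref{thm:sp} extend the existence and incentive guarantees of their Theorems 1 and 2. Their Proposition 1 calls $\PP$ a maximal domain, and its proof exhibits one profile outside $\PP$ with no stable matching. In the usual sense, that no preference can be added, $\PP$ is not maximal, and Theorem~\ref{thm:max} supplies a domain that is.

When every acceptable plan is a single stay through period $T$, the capacity constraints of a school are nested. Existence then follows from the theory of nested quotas \citep{f03,bfim,h10}, and incentive properties can be derived from \citet{hm05} and \citet{hk09}. We claim no novelty for that case. \citet{bcs} obtain existence for two levels of nested quotas with different priorities, and \citet{c26} shows that finding such a matching is PPAD-complete. Once late entry and early exit are both possible, the constraints are no longer nested.

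Other sufficient conditions restrict preferences and allow an arbitrary priority at each seat. Examples are weak responsiveness for couples \citep{kk05,kkn09} and totally unimodular demand types \citep{h23}. No such result implies Theorem~\ref{thm:stable}, because existence on $\PP^*$ fails when priorities vary over time (Remark~\ref{rem:priorities}). A further line of work changes capacities \citep{nv18} or adopts another solution concept, for dynamic markets \citep{kmt14,kk18,bk24} or for siblings \citep{dmp22,acsy}. We keep the capacities and the usual notion of blocking.

Several of our tools are borrowed. Monotone fixed-point versions of the algorithm of \citet{gs62} are due to \citet{a00}, \citet{f03} and \citet{hm05}. Entries and exits play roles similar to purchases and sales in \citet{o08}, and \citet{bk19} use changes of basis to relate complements to substitutes. Solving a market in successive layers appears in \citet{dmp22} and \citet{bk24}; here the layer of a seat depends on the student and on the matching. Our incentive arguments adapt those of \citet{hm05} and \citet{hk09}.

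Section~\ref{sec:model} sets out the model and the domains. Section~\ref{sec:results} contains the mechanism and the proofs. Section~\ref{sec:conclusion} discusses what remains open.

\section{Model}\label{sec:model}

There are a set $I$ of $n$ students, a set $S$ of $m$ schools, and periods $1,\dots,T$. A \emph{seat} is a pair $(s,t)$ of a school and a period, and its capacity is an integer $q_s^t\ge0$. School $s$ has a strict priority order $\pi_s$ over a set $I_s\subseteq I$ of eligible students. This order is the same in every period.

We identify a set of seats with its indicator vector. For any vector $v$ indexed by seats, we put $v_s^0=0$ and
\[
\Delta_s^t v=v_s^t-v_s^{t-1}.
\]
The pairs $(s,0)$ and $(s,T+1)$ belong to no set of seats. A \emph{spell} is a set $s[e,d]=\{(s,t):e\le t\le d\}$, which is empty if $e>d$.

A \emph{plan} is a set of seats with at most one seat in each period. For a plan $x$, the \emph{net entry} $\Delta_s^t x$ is $1$ if the child joins $s$ in period $t$, is $-1$ if she leaves $s$ just before period $t$, and is $0$ otherwise. When $T=2$ we also write a plan as the pair of schools attended, such as $(s,s)$, $(p,s)$ or $(\emptyset,s)$.

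Student $i$ has a strict preference $\succ_i$ over plans. A plan is \emph{acceptable} if she prefers it to the empty plan, and we describe preferences by listing the acceptable plans. Her \emph{choice} $D_i(B)$ from a set of seats $B$ is her best plan contained in $B$. Note that $D_i(B)\subseteq C\subseteq B$ implies $D_i(C)=D_i(B)$. A \emph{problem} is a tuple $(I,S,\succ,\pi,q)$.

A \emph{matching} $\mu$ gives each student a plan $\mu(i)$ at schools where she is eligible, with $\sum_i\mu(i)\le q$. The \emph{residual capacities} of a student $i\in I_s$ and her \emph{budget} are
\[
r_{is}^t(\mu)=q_s^t-\sum_{j\,\pi_s\,i}\mu(j)_s^t,
\qquad
B_i(\mu)=\{(s,t): i\in I_s,\ r_{is}^t(\mu)>0\}.
\]
Thus $(s,t)\in B_i(\mu)$ exactly when $s$ would choose $i$ for period $t$ from among $i$ and its current students. Student $i$ \emph{blocks} $\mu$ with a plan $x$ if $x\subseteq B_i(\mu)$ and $x\succ_i\mu(i)$. A matching is \emph{stable} if it is not blocked. Since $\mu(i)\subseteq B_i(\mu)$, this means that
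\[
\mu(i)=D_i(B_i(\mu))\qquad\text{for all }i\in I.
\]

Fix $S$ and $T$. A \emph{domain} is a set of preferences. It \emph{guarantees stability} if every problem with preferences in it has a stable matching, and it is \emph{maximal} if, in addition, no strictly larger domain does. Given $I$, $\pi$ and $q$, a \emph{mechanism} maps profiles from a domain to matchings. It is stable if its outcome is always stable for the reported profile.

\begin{definition}
A preference belongs to
\begin{enumerate}
\item[(i)] $\EE$ (\emph{flexible entry}) if every acceptable plan is a spell ending in period $T$;
\item[(ii)] $\PP$ (\emph{fixed entry}) if it is in $\EE$ and all acceptable spells start in the same period;
\item[(iii)] $\LL$ (\emph{long stay}) if every acceptable plan is a spell, prolonging an acceptable spell to a later last period keeps it acceptable, and acceptable spells that end later are preferred to those that end earlier.
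\end{enumerate}
\end{definition}

Clearly $\PP\subseteq\EE\subseteq\LL$. For $T=2$, the domain $\PP$ consists of the priority-only and the willingness-to-remain preferences of \citet{arm}.\footnote{Their second-period ``priority'' is our second-period seat. We follow their description of willingness-to-remain, under which a family stays at home unless it gets the same school in both periods, and we compare plans as wholes, as their examples do. The ranking of unacceptable plans plays no role.}

The \emph{horizon} of a seat $(s,t)$ in a set $B$ containing it is the largest $h$ with $s[t,h]\subseteq B$. Let $B^h$, $B^{>h}$ and $B^{\ge h}$ be the sets of seats of $B$ whose horizon is equal to $h$, greater than $h$, and at least $h$. Each is a union of maximal spells of $B$.

\begin{definition}\label{def:es}
A preference with choice function $D$ is \emph{entry substitutable at horizon $h$} if, whenever $B^{>h}=C^{>h}$ and $C^h\subseteq B^h$,
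\begin{equation}\label{eq:es}
\Delta_s^tD(B)\le\Delta_s^tD(C)\qquad\text{for all }(s,t)\in C^h .
\end{equation}
It is \emph{entry substitutable} if this holds for $h=1,\dots,T$. The domain of these preferences is $\PP^*$.
\end{definition}

The sets $B$ and $C$ may differ arbitrarily in their seats of horizon below $h$. Our second condition is a version of the law of aggregate demand of \citet{hm05}.

\begin{definition}
A preference is \emph{attendance monotone} if, whenever $C\subseteq B$ and $D(C)$ contains a period-$T$ seat, so does $D(B)$. The domain of attendance monotone preferences in $\PP^*$ is $\PP^{**}$.
\end{definition}

\begin{remark}\label{rem:L}
We have $\LL\subseteq\PP^{**}$. For a preference in $\LL$, a nonempty choice is a spell that lasts until its horizon. Hence the right side of \eqref{eq:es} is nonnegative. If the left side is $1$, then $D(B)=s[t,h]\subseteq C$. So $D(C)$ ends no earlier than $h$, lies in $C^{\ge h}\subseteq B$, and equals $D(B)$. Attendance monotonicity holds because spells that end later are preferred.
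\end{remark}

\begin{remark}\label{rem:two}
If $T=2$, every preference is entry substitutable at horizon $1$. Indeed, let $B^2=C^2$ and $(s,1)\in C^1\subseteq B^1$. If $(s,1)\in D(B)$, then $D(B)\subseteq C\subseteq B$, so $D(C)=D(B)$.
\end{remark}

\begin{example}\label{ex:domain}
Let $T=2$. The following preferences are in $\PP^{**}$.

(a) \emph{Stopgaps.} Start from a preference in $\EE$ with choice function $D_0$. Immediately above any acceptable plan $(\emptyset,s)$, insert any plans $(p,s)$ with $p\ne s$ such that $(p,p)$ or $(\emptyset,p)$ is ranked higher. Do the same with plans $(p,\emptyset)$ immediately above the empty plan. One result is
\[
(p,p)\succ(s,s)\succ(p,s)\succ(\emptyset,s)\succ(p,\emptyset).
\]
An inserted plan is chosen only when $(p,2)$ is unavailable, so $D(B)\cap B^2=D_0(B)$. Attendance monotonicity and \eqref{eq:es} at horizon $2$ involve only this part of the choice, so they are inherited from $D_0$.

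(b) \emph{A fixed nursery.} The family takes one given seat $(s,1)$ whenever it is available, together with the best available second-period seat from a possibly empty list. This is attendance monotone. Let $C^2\subseteq B^2$. A second-period seat chosen from $B$ and available in $C$ is chosen from $C$. If $(s,1)\in C^2$, that seat is chosen from both sets. These two facts give \eqref{eq:es}.
\end{example}

\section{Results}\label{sec:results}

Deferred acceptance cannot be applied to seats directly. A student who starts late may displace one who starts early, and this reopens a seat that had been refused to others. The reopened seat, however, has a short horizon for those students. We therefore settle the seats of longest horizon first.

\smallskip
\noindent\textit{Backward deferred acceptance (BDA).}
There are rounds $h=T,T-1,\dots,1$. Round $h$ starts from a matching $z$, which is empty when $h=T$.

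\noindent\textsc{Step 1.} Let $F_i=B_i(z)^{>h}$ and $N_s=\{i\in I_s:(s,h+1)\notin B_i(z)\}$. A \emph{threshold vector} $a$ specifies $a_{is}\in\{1,\dots,h+1\}$ for every $s$ and $i\in N_s$. It gives student $i$ the \emph{offer}
\[
O_i(a)=F_i\cup\bigcup_{s:\ i\in N_s}s[a_{is},h].
\]

\noindent\textsc{Step 2.} For a nonnegative vector $r=(r^0,\dots,r^h)$ with $r^0=0$, let
\[
\alpha(r)=1+\max\{t:r^t=0\}.
\]
The \emph{review} of school $s$ at $a$ starts with $r^t=q_s^t-\sum_{j\in I_s\setminus N_s}z(j)_s^t$ and visits the students of $N_s$ from highest to lowest priority. On visiting $i$, it sets $\Phi_{is}(a)=\alpha(r)$. It computes her choice $u$ from her offer with $a_{is}$ replaced by $\alpha(r)$, and then subtracts $u_s^t$ from $r^t$ for $t\le h$. The reviews of all schools define a threshold vector $\Phi(a)$.

\noindent\textsc{Step 3.} Start with all thresholds equal to $1$, and replace $a$ by $\Phi(a)$ until $\Phi(a)=a$. The round gives each student $i$ the plan $D_i(O_i(a))$, and the next round starts from this assignment. The outcome of BDA is the assignment of round $1$.

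\smallskip
Residual capacities decrease along $\pi_s$, so $N_s$ is a final segment of $\pi_s$. If $i\in N_s$, then $F_i$ contains no seat $(s,t)$ with $t\le h+1$. Hence $r$ stays nonnegative during a review, and
\begin{equation}\label{eq:offer}
O_i(a)^{>h}=F_i,\qquad O_i(a)^h=\bigcup_{s:\ i\in N_s}s[a_{is},h].
\end{equation}

\begin{example}
Let $T=2$ and let all capacities be $1$. Preferences and priorities are
\[
\begin{array}{ll}
i_1:\ (s_1,s_1),\ (s_1,s_2),\ (\emptyset,s_2);\qquad & s_1:\ i_2,\ i_1,\ i_3;\\
i_2:\ (\emptyset,s_2),\ (\emptyset,s_1); & s_2:\ i_1,\ i_3,\ i_2.\\
i_3:\ (s_2,s_2); &
\end{array}
\]
The thresholds in round $2$, listed in each school's priority order, evolve as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
iteration & $0$ & $1$ & $2$ & $3$\\ \hline
$s_1$ & $(1,1,1)$ & $(1,1,3)$ & $(1,3,3)$ & $(1,3,3)$\\ \hline
$s_2$ & $(1,1,1)$ & $(1,1,3)$ & $(1,1,3)$ & $(1,3,3)$\\ \hline
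\end{tabular}
\end{center}
Student $i_2$ is refused by $s_2$ and displaces $i_1$ at $s_1$, who in turn displaces $i_3$ at $s_2$. In round $1$, student $i_1$ recovers the first-period seat at $s_1$. The outcome gives $(s_1,s_2)$ to $i_1$, $(\emptyset,s_1)$ to $i_2$, and nothing to $i_3$.
\end{example}

We need two lemmas. The first shows that later rounds do not disturb earlier ones.

\begin{lemma}\label{lem:layers}
For a preference in $\PP^*$, we have $D(B)\cap B^{\ge h}=D(B^{\ge h})$ for every $B$ and every $h\in\{1,\dots,T+1\}$.
\end{lemma}

\begin{proof}
Let $C=B^{\ge h}$. For each $g\ge h$ we have $B^{>g}=C^{>g}$ and $B^g=C^g$. Applying \eqref{eq:es} in both directions shows that $D(B)$ and $D(C)$ have the same net entry at every seat of $C$. If $s[e,d]$ is a maximal spell of $C$, then $(s,e-1)\notin B$, so neither plan contains $(s,e-1)$. Summing net entries from period $e$ shows that the two plans agree on $s[e,d]$.
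\end{proof}

\begin{lemma}\label{lem:mono}
Let all preferences be in $\PP^*$, and let $a\le a'$ be threshold vectors in round $h$. Then $\Phi(a)\le\Phi(a')$. Moreover, the review of each school ends with a value of $r^h$ that is at least as large at $a$ as at $a'$.
\end{lemma}

\begin{proof}
Run the reviews of $s$ at $a$ and $a'$ side by side, with current vectors $r$ and $\bar r$. We show that throughout
\begin{equation}\label{eq:inv}
r^t-r^{t-1}\ge\bar r^t-\bar r^{t-1}\qquad\text{for }\alpha(\bar r)\le t\le h .
\end{equation}
This holds at the start, when $r=\bar r$. Suppose it holds at some point, and put $c=\alpha(\bar r)$. Since $r^{c-1}\ge0=\bar r^{c-1}$, summing \eqref{eq:inv} gives $r^t\ge\bar r^t>0$ for $c\le t\le h$. Therefore
\begin{equation}\label{eq:cons}
\alpha(r)\le\alpha(\bar r)\qquad\text{and}\qquad r^h\ge\bar r^h,
\end{equation}
where the second inequality is immediate if $c=h+1$.

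Let the next student choose $u$ in the first review and $\bar u$ in the second. By $a\le a'$, \eqref{eq:offer} and \eqref{eq:cons}, her two offers satisfy the hypothesis of Definition~\ref{def:es}. So $\Delta_s^tu\le\Delta_s^t\bar u$ for $c\le t\le h$, and the inequalities in \eqref{eq:inv} survive the subtraction for these $t$. Since $\alpha(\bar r)$ cannot decrease, \eqref{eq:inv} is preserved. Both claims now follow from \eqref{eq:cons}.
\end{proof}

\begin{theorem}\label{thm:stable}
For any number of periods, every problem with preferences in $\PP^*$ has a stable matching. BDA finds one with $O(n^2m^2T^2)$ evaluations of choice functions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono}, the iterates in Step 3 increase to the least fixed point of $\Phi$. This takes at most $nmT+1$ evaluations of $\Phi$, each of which uses at most $nm$ choices. There are $T$ rounds, which gives the bound.

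We prove by downward induction that round $h$ produces a matching $\mu$ with
\begin{equation}\label{eq:round}
B_i(\mu)^{\ge h}=O_i(a)\quad\text{and hence}\quad\mu(i)=D_i\bigl(B_i(\mu)^{\ge h}\bigr)\qquad\text{for all }i,
\end{equation}
where $a$ is the fixed point of that round. For $h=1$, this says that $\mu$ is stable.

The round starts from a matching $z$ with $z(i)=D_i(F_i)$. This is trivial for $h=T$ and is the induction hypothesis otherwise. By \eqref{eq:offer} and Lemma~\ref{lem:layers}, $\mu(i)\cap F_i=z(i)$. Thus $\mu(i)$ is obtained from $z(i)$ by adding seats $(s,t)$ with $i\in N_s$ and $t\le h$. In particular, capacities after period $h$ are respected, and $r_{is}^t(\mu)=r_{is}^t(z)$ whenever $t>h$ or $i\in I_s\setminus N_s$.

Because $\Phi(a)=a$, the choice computed for $i$ in each review is $\mu(i)$. So the review of $s$ holds the vector $(r_{is}^t(\mu))_{t\le h}$ when it reaches $i$. It ends with a nonnegative vector, so capacities up to period $h$ are respected too.

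It remains to identify the budgets. If $i\in I_s\setminus N_s$, her budget at $s$ is unchanged and contains $(s,h+1)$, so it has no seat of horizon $h$. If $i\in N_s$, her budget at $s$ omits $(s,h+1)$ and is unchanged in later periods. Its seats of horizon $h$ form the spell $s[\Phi_{is}(a),h]=s[a_{is},h]$. This proves \eqref{eq:round}.
\end{proof}

\begin{remark}\label{rem:priorities}
The theorem needs priorities to be constant over time, as a familiar example shows \citep[see][]{h23}. Take two periods and one school with unit capacities. Student $i$ ranks $(\emptyset,s)\succ(s,\emptyset)$, and $j$ accepts only $(s,s)$. Both preferences are in $\PP^{**}$ by Example~\ref{ex:domain}(a). Suppose that period $1$ favors $i$ and period $2$ favors $j$. If $j$ is admitted, $i$ blocks with $(s,\emptyset)$. Otherwise $i$ must get $(\emptyset,s)$, and $j$ blocks.
\end{remark}

We turn to incentives, beginning with a comparison of stable matchings.

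\begin{lemma}\label{lem:opt}
Let all preferences be in $\PP^*$, let $\mu$ be the outcome of BDA, and let $\nu$ be stable.
\begin{enumerate}
\item[(i)] $B_i(\nu)^T\subseteq B_i(\mu)^T$ for all $i$. In particular, every student with preferences in $\EE$ weakly prefers $\mu$ to $\nu$.
\item[(ii)] If all preferences are in $\PP^{**}$, the same students have a period-$T$ seat under $\mu$ and $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider round $T$, in which $F_i=\emptyset$ and $N_s=I_s$, and let $a$ be its least fixed point. By \eqref{eq:offer} and \eqref{eq:round}, later rounds do not change the seats of horizon $T$ in any budget. So $B_i(\mu)^T=O_i(a)$.

Put $b_{is}=\alpha(r_{is}(\nu))$, so that $O_i(b)=B_i(\nu)^T$. Let $y(i)=D_i(O_i(b))$, which equals $\nu(i)\cap O_i(b)$ by Lemma~\ref{lem:layers}. Suppose $j\,\pi_s\,i$. Then $b_{js}\le b_{is}$. Any seat $(s,t)\in\nu(j)\setminus y(j)$ has $t\le b_{js}-2$, because $(s,b_{js}-1)\notin B_j(\nu)$. It follows that $r_{is}^t(y)=r_{is}^t(\nu)$ for $t\ge b_{is}-1$, and so $\alpha(r_{is}(y))=b_{is}$.

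By induction along $\pi_s$, the review of $s$ at $b$ holds $r_{is}(y)$ when it reaches $i$, and computes the choice $y(i)$. Hence $\Phi(b)=b$ and $a\le b$. This gives (i), because $D_i(B)=D_i(B^T)$ for preferences in $\EE$.

For (ii), Lemma~\ref{lem:layers} shows that $\mu(i)$ and $\nu(i)$ have the same period-$T$ seats as $D_i(O_i(a))$ and $D_i(O_i(b))$, respectively. By attendance monotonicity, a student with a period-$T$ seat under $\nu$ has one under $\mu$. By Lemma~\ref{lem:mono}, no school has more period-$T$ students under $\mu$ than under $\nu$. So the two sets of students coincide.
\end{proof}

\begin{theorem}\label{thm:sp}
Let all true and reported preferences be in $\PP^{**}$. Under BDA, no nonempty group of students whose true preferences are in $\EE$ can misreport so that each of its members is strictly better off. In particular, truth-telling is a dominant strategy for every student with preferences in $\EE$.
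\end{theorem}

\begin{proof}
Let $\mu$ be the outcome at the true profile. First suppose that a single student $i$, with preferences in $\EE$, misreports and obtains an outcome $\nu$ with $x=\nu(i)\succ_i\mu(i)$. Then $x$ is acceptable, so it is a spell ending in period $T$. Keep the other reports fixed. Let $\succ_i^x$ list only $x$, and let $\succ_i^\circ$ be her true list cut off just below $x$. Both are in $\EE$, and $\nu$ is stable under $\succ_i^x$.

Let $\lambda$ be the outcome under $\succ_i^\circ$. If $\lambda(i)$ were empty, then $x\not\subseteq B_i(\lambda)$, so $\lambda$ would also be stable under $\succ_i^x$. This contradicts Lemma~\ref{lem:opt}(ii). Hence $\lambda(i)\succeq_i x\succ_i\mu(i)$, and $\lambda$ is stable at the true profile. This contradicts Lemma~\ref{lem:opt}(i).

Now suppose that a group $G$ obtains $\nu$ with $\nu(i)\succ_i\mu(i)$ for all $i\in G$. Each such $\nu(i)$ is a spell ending in period $T$. Starting from the true profile, let the members of $G$, one at a time, move $\nu(i)$ to the top of their lists. We claim that every outcome $\lambda$ along the way satisfies $B_j(\lambda)^T=B_j(\mu)^T$ for all $j$.

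Let $\lambda$ and $\lambda'$ be the outcomes just before and after the change by $i$, and assume the claim for $\lambda$. Then $\lambda(i)=\mu(i)$ and $\nu(i)\not\subseteq B_i(\lambda)$, so $\lambda$ remains stable after the change. By the first part of the proof, $\lambda'(i)\ne\nu(i)$. So $\nu(i)\not\subseteq B_i(\lambda')$, and $\lambda'$ is stable before the change. Applying Lemma~\ref{lem:opt}(i) at both profiles proves the claim for $\lambda'$.

The matching $\nu$ is stable at the final profile. By Lemma~\ref{lem:opt}(i) and the claim, $\nu(i)\subseteq B_i(\nu)^T\subseteq B_i(\mu)$ for $i\in G$. Then $i$ blocks $\mu$, a contradiction.
\end{proof}

\begin{remark}\label{rem:sp}
With two periods and two schools, no stable mechanism on $\PP^{**}$ is strategy-proof for all students in all problems. Take unit capacities, $j\,\pi_s\,i$ and $i\,\pi_p\,j$. Student $i$ ranks $(s,p)\succ(s,\emptyset)\succ(\emptyset,p)$, and $j$ ranks $(p,p)\succ(s,s)$. In a stable matching $i$ holds the seat $(p,2)$, so $j$ gets $(s,s)$ and $i$ gets $(\emptyset,p)$. If $i$ lists only $(s,\emptyset)$, then $j$ gets $(p,p)$ and $i$ gets $(s,\emptyset)$. Both of her lists are covered by Example~\ref{ex:domain}(b).
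\end{remark}

\subsection{Maximal domain}

We now show that every preference outside $\PP^*$ can destroy stability, even if only one student holds it. The construction uses zero capacities and ineligible students, both of which the model of \citet{arm} allows.

\begin{theorem}\label{thm:max}
Let $\succ_i$ be any preference outside $\PP^*$. In each of the following cases there is a problem with no stable matching in which one student has the preference $\succ_i$ and there are at most five others.
\begin{enumerate}
\item[(i)] If $m\ge2T+1$, the others can be given preferences in $\LL$.
\item[(ii)] If $m\ge2T+1$ and entry substitutability fails at horizon $T$, as it must when $T=2$, they can be given preferences in $\PP$.
\item[(iii)] If $T=2$ and $m$ is arbitrary, they can be given preferences in $\EE$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $D=D_i$. Choose $h$, $B$, $C$ and $(s,t)$ with
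\begin{equation}\label{eq:viol}
B^{>h}=C^{>h},\qquad (s,t)\in C^h\subseteq B^h,\qquad \Delta_s^tD(B)>\Delta_s^tD(C),
\end{equation}
taking $h=T$ if possible. By Remark~\ref{rem:two}, $h=T$ when $T=2$.

\smallskip
\noindent\emph{Reduction to one seat.}
Pass from $B$ to $C$ one seat at a time. First delete the seats of $B\setminus B^{\ge h}$. Next delete those of $B^h\setminus C^h$, earliest first. Finally add those of $C\setminus C^{\ge h}$. Consecutive sets satisfy the first two conditions in \eqref{eq:viol}, and $\Delta_s^tD$ falls at some step. We may therefore assume that $B$ and $C$ differ in a single seat $(p,\tau)$, where possibly $p=s$.

Let $g$ be the horizon of this seat in $B\cup C$, and let $K=p[\tau,g]$. Then $g\le h$, and $g<h$ if $B\subset C$. Moreover,
\[
s[t,h]\subseteq B\cap C,\qquad (s,h+1)\notin B\cup C,\qquad (p,g+1)\notin B\cup C .
\]
In particular, $(s,t)$ is neither $(p,\tau)$ nor $(p,g+1)$, so $\Delta_s^tK=0$.

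Let $\delta=\Delta_s^tD(B)$, which is $0$ or $1$ by \eqref{eq:viol}. If $(s,t-1)\notin C$, then $\Delta_s^tD(C)\ge0$ and so $\delta=1$. If $(s,t-1)\in C$, then this seat lies in $C^h\subseteq B$.

The plans $D(B)$ and $D(C)$ together use at most $2T$ schools. These include $s$, by \eqref{eq:viol}, and $p$, because the two plans differ. For (i) and (ii), take a school $w$ used by neither plan and delete its seats from $B$ and $C$. This preserves the two choices and all the facts above.

\smallskip
\noindent\emph{The problem.}
Define a vector $\rho$ that vanishes outside $B\cap C$. Put $\rho_s^{t-1}=1$ if $(s,t-1)\in C$, put $\rho_s^t=\rho_s^{t-1}+\delta$, and let $\rho$ equal $4$ on all other seats of $B\cap C$. Then $\rho$ has support $B\cap C$, and $\rho+K$ has support $B\cup C$. Let $v_B$ be the one of these two vectors with support $B$, and $v_C$ the one with support $C$. Each $v\in\{v_B,v_C\}$ satisfies
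\begin{equation}\label{eq:v}
v_s^{t-1}\le2,\qquad\Delta_s^tv=\delta,\qquad v_s^{t'}\ge4\quad\text{for }t<t'\le h .
\end{equation}

Every school other than $w$ has the priority order $k,\ell,i,f_1,f_2,j$. School $w$ has the order $j,\ell,k$, and no one else is eligible there. Students $f_1$ and $f_2$ list only $s[t-1,h]$, and they are omitted if $t=1$. Student $j$ lists $s[t,h]$, followed by a spell at $w$ that is always in her budget. We choose the remaining data so that, in any stable matching,
\begin{equation}\label{eq:switch}
\text{the residual capacities of $i$ are $v_C$ if $j$ attends $w$, and $v_B$ otherwise.}
\end{equation}

\smallskip
\noindent\emph{Case $h=T$.}
Let $q=\rho+p[\tau,T]+w[1,T]$, and let the second plan of $j$ be $w[t,T]$. Put $(e,e')=(\tau,g+1)$ if $C\subset B$, and $(e,e')=(g+1,\tau)$ if $B\subset C$. Student $k$ ranks $w[e,T]\succ p[e,T]$. Student $\ell$ lists only $p[e',T]$, and she is omitted if $g=T$. All students other than $i$ have preferences in $\PP$.

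If $j$ attends $w$, then $k$ gets $p[e,T]$. Student $\ell$, if present, gets nothing because $q_p^{g+1}=1$. So $i$ faces $\rho+p[\tau,T]-p[e,T]=v_C$. If $j$ does not attend $w$, then $k$ does, and $\ell$, if present, gets $p[e',T]$. So $i$ faces $\rho+p[\tau,T]-p[e',T]=v_B$.

\smallskip
\noindent\emph{Case $h<T$.}
Let $q=\rho+K+w[1,h]$, and let the second plan of $j$ be $w[h,h]$. If $C\subset B$, omit $\ell$ and let $k$ rank $w[h,h]\succ K$. Then $k$ takes $K$ exactly when $j$ attends $w$. If $B\subset C$, let $\ell$ list only $w[h-1,h]$, and let $k$ rank $w[h-1,h-1]\succ K$. Then $\ell$ is admitted, and $k$ takes $K$, exactly when $j$ does not attend $w$. Either way \eqref{eq:switch} holds.

To place the preferences of the students other than $i$ in $\LL$, add all prolongations of their listed spells, and rank spells that end later first. By the bounds on $g$, this is compatible with the stated rankings. No added spell is ever in the student's budget. Each contains one of the seats $(s,h+1)$, $(w,h+1)$ and $(p,g+1)$, which have capacity zero, with one exception. The exception is $w[h-1,h]$ for $k$ when $B\subset C$, and in that case $(w,h)$ is always held by $j$ or $\ell$.

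\smallskip
\noindent\emph{There is no stable matching.}
Suppose there is one. Student $i$ faces some $v\in\{v_B,v_C\}$ and takes the corresponding plan $u\in\{D(B),D(C)\}$. By \eqref{eq:v}, she leaves at school $s$ a capacity $c\in\{0,1,2\}$ in period $t-1$, a capacity $c+\delta-\Delta_s^tu\ge c$ in period $t$, and at least $3$ in each later period up to $h$. So exactly $c$ of the students $f_1,f_2$ are admitted. Student $j$ then faces $\delta-\Delta_s^tu$ in period $t$, and at least $1$ in each later period up to $h$.

Thus $j$ gets $s[t,h]$ if $v=v_C$, and she attends $w$ if $v=v_B$. This contradicts \eqref{eq:switch}, and proves (i) and (ii).

\smallskip
\noindent\emph{Part (iii).}
Here $h=T=2$, and we claim that $p\ne s$. Otherwise $s[t,2]\subseteq B\cap C$ forces $\tau=1$ and $t=g=2$, so $C\subset B$. Then $(s,1)\in D(B)$, because the choices differ, and this gives $\delta\le0$. But $(s,1)\notin C$ gives $\delta=1$.

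Now use the construction for $h=T$ without $w$ and without $k$. Let $j$ rank $s[t,2]\succ p[e,2]$, and move her to the top of $\pi_p$. Then \eqref{eq:switch} holds with $p$ in place of $w$, and the same contradiction follows.
\end{proof}

Attendance monotonicity does not follow from entry substitutability. For $T=2$, the list $(s,\emptyset)\succ(\emptyset,s)$ is in $\PP^*$ but not in $\PP^{**}$. The next result shows that one student with any such preference can give other students a reason to misreport.

\begin{proposition}\label{pro:am}
Let $m\ge2$ and let $\succ_i$ be in $\PP^*\setminus\PP^{**}$. There are capacities and priorities for $i$ and three other students with the following property. When $i$ reports $\succ_i$ and the others have true and reported preferences in $\PP$, every stable mechanism can be manipulated by one of the others.
\end{proposition}

\begin{proof}
Write $D=D_i$. Take $C\subseteq B$ such that $D(C)$ has a period-$T$ seat and $D(B)$ has none. Let $X=s[e,T]$ be the maximal spell of $D(C)$ that ends in period $T$. Applying \eqref{eq:es} at horizon $T$ to $C$ and $X$, and summing over $e\le t\le T$, gives $(s,T)\in D(X)$.

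The set $Y=D(B)\cup X$ satisfies $D(Y)=D(B)$ and $Y^T=s[e',T]$ for some $e'\le e$. By Lemma~\ref{lem:layers}, $(s,T)\notin D(s[e',T])$. Hence there is $\tau<T$ with
\[
(s,T)\notin D(s[\tau,T])\qquad\text{and}\qquad(s,T)\in D(s[\tau+1,T]).
\]

Take $w\ne s$ and $q=s[\tau,T]+s[\tau+1,T]+w[1,T]$. The order at $s$ is $k,i,j_1,j_2$. The order at $w$ is $j_2,j_1,k$, and $i$ is ineligible there. Student $k$ ranks $w[\tau,T]\succ s[\tau,T]$, while $j_1$ and $j_2$ want period $T$ only. In a stable matching, if $k$ attends $w$, then $(s,T)$ is in the budgets of both $j_1$ and $j_2$. Otherwise $k$ and $i$ fill that seat. Consider three pairs of lists of schools:
\[
\text{(a) } j_1:w,s;\ \ j_2:s,w.\qquad
\text{(b) } j_1:s;\ \ j_2:s,w.\qquad
\text{(c) } j_1:s;\ \ j_2:s.
\]
At (a), $k$ cannot attend $w$, since $j_1$ would block. So $j_2$ attends $w$ and $j_1$ gets nothing. At (c), $k$ attends $w$ and $j_2$ attends $s$. If the mechanism places $k$ at $w$ at (b), then $j_1$ attends $s$, so she gains by moving from (a) to (b). Otherwise $j_2$ attends $w$ at (b), and she gains by moving from (b) to (c).
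\end{proof}

Together with Theorems~\ref{thm:stable} and~\ref{thm:sp} and Remark~\ref{rem:L}, these two results give the characterization.

\begin{corollary}\label{cor}
Let $\mathbf D$ be a domain. Suppose either that $T=2$, $m\ge5$ and $\PP\subseteq\mathbf D$, or that $m\ge2T+1$ and $\LL\subseteq\mathbf D$.
\begin{enumerate}
\item[(i)] $\mathbf D$ guarantees stability if and only if $\mathbf D\subseteq\PP^*$.
\item[(ii)] For all $I$, $\pi$ and $q$ there is a stable mechanism on $\mathbf D$ that no student with preferences in $\PP$ can manipulate if and only if $\mathbf D\subseteq\PP^{**}$.
\end{enumerate}
Moreover, $\PP^*$ is a maximal domain whenever $T=2$ or $m\ge2T+1$.
\end{corollary}

\begin{remark}\label{rem:three}
For $T\ge3$, we cannot replace $\LL$ by $\PP$ in Corollary~\ref{cor}(i). The list
\[
s[T,T]\succ p[T,T]\succ s[1,1]\succ p[1,1]
\]
violates \eqref{eq:es} at $(p,2)$ for $B=s[1,2]\cup p[1,2]$ and $C=p[1,2]$. Yet it can be added to $\PP$. First find a stable matching in which students with this list report only their first two plans. Those left unassigned rank below every student admitted to $s$ or $p$, wherever they are eligible. Allocate the vacant first-period places at $s$ and $p$ among them by ordinary deferred acceptance. This changes no one's seats of horizon $T$, so the result is stable.
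\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

When priorities are constant over time, a childcare authority can let families express much more than a ranking of schools with a fixed starting date. In the two-period model, it can accept flexible starting dates, stopgap places and moves from a fixed nursery, all in the same market. A stable matching still exists, and families who want one uninterrupted stay through the last period still have no reason to misreport. With at least five schools, Corollary~\ref{cor} says exactly which preferences can be added to the domain of \citet{arm} while keeping its guarantees for the original families.

Three questions remain open. We have not determined all maximal domains containing $\PP$ for two periods and two, three or four schools. For three or more periods, Remark~\ref{rem:three} shows that there are maximal domains containing $\PP$ other than $\PP^*$, and we have not classified them. Finally, in view of Remark~\ref{rem:sp}, it would be useful to know which subdomains of $\PP^{**}$ admit a stable mechanism that is strategy-proof for every family.

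\begin{thebibliography}{99}

\bibitem[Adachi(2000)]{a00}
Adachi, H. (2000), ``On a characterization of stable matchings.'' \emph{Economics Letters}, 68, 43--49.

\bibitem[Atay and Romero-Medina(2023)]{arm}
Atay, A. and A. Romero-Medina (2023), ``Complementarities in childcare allocation under priorities.'' arXiv:2308.14689.

\bibitem[Aziz et al.(2026)]{acsy}
Aziz, H., G. Cs\'aji, Z. Sun, and M. Yokoo (2026), ``Fairness and non-wastefulness in matching with siblings and initial enrollments: Compatibility and complexity.'' arXiv:2610.01041.

\bibitem[Baldwin and Klemperer(2019)]{bk19}
Baldwin, E. and P. Klemperer (2019), ``Understanding preferences: `Demand types', and the existence of equilibrium with indivisibilities.'' \emph{Econometrica}, 87, 867--932.

\bibitem[Bando and Kawasaki(2024)]{bk24}
Bando, K. and R. Kawasaki (2024), ``Stability and substitutability in multi-period matching markets.'' \emph{Games and Economic Behavior}, 147, 533--553.

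\bibitem[Bir\'o et al.(2025)]{bcs}
Bir\'o, P., G. Cs\'aji, and I. Schlotter (2025), ``Stable hypergraph matching in unimodular hypergraphs.'' arXiv:2502.08827.

\bibitem[Bir\'o et al.(2010)]{bfim}
Bir\'o, P., T. Fleiner, R. W. Irving, and D. F. Manlove (2010), ``The college admissions problem with lower and common quotas.'' \emph{Theoretical Computer Science}, 411, 3136--3153.

\bibitem[Cs\'aji(2026)]{c26}
Cs\'aji, G. (2026), ``Finding integral stable matchings is PPAD-complete: Unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs.'' arXiv:2611.28976.

\bibitem[Dur et al.(2022)]{dmp22}
Dur, U., T. Morrill, and W. Phan (2022), ``Family ties: School assignment with siblings.'' \emph{Theoretical Economics}, 17, 89--120.

\bibitem[Fleiner(2003)]{f03}
Fleiner, T. (2003), ``A fixed-point approach to stable matchings and some applications.'' \emph{Mathematics of Operations Research}, 28, 103--126.

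\bibitem[Gale and Shapley(1962)]{gs62}
Gale, D. and L. S. Shapley (1962), ``College admissions and the stability of marriage.'' \emph{American Mathematical Monthly}, 69, 9--15.

\bibitem[Hatfield and Kojima(2009)]{hk09}
Hatfield, J. W. and F. Kojima (2009), ``Group incentive compatibility for matching with contracts.'' \emph{Games and Economic Behavior}, 67, 745--749.

\bibitem[Hatfield and Milgrom(2005)]{hm05}
Hatfield, J. W. and P. R. Milgrom (2005), ``Matching with contracts.'' \emph{American Economic Review}, 95, 913--935.

\bibitem[Huang(2023)]{h23}
Huang, Chao (2023), ``Stable matching: An integer programming approach.'' \emph{Theoretical Economics}, 18, 37--63.

\bibitem[Huang(2010)]{h10}
Huang, Chien-Chung (2010), ``Classified stable matching.'' In \emph{Proceedings of the 21st ACM--SIAM Symposium on Discrete Algorithms}. arXiv:0907.1779.

\bibitem[Kadam and Kotowski(2018)]{kk18}
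Kadam, S. V. and M. H. Kotowski (2018), ``Multiperiod matching.'' \emph{International Economic Review}, 59, 1927--1947.

\bibitem[Kennes et al.(2014)]{kmt14}
Kennes, J., D. Monte, and N. Tumennasan (2014), ``The day care assignment: A dynamic matching problem.'' \emph{American Economic Journal: Microeconomics}, 6, 362--406.

\bibitem[Klaus and Klijn(2005)]{kk05}
Klaus, B. and F. Klijn (2005), ``Stable matchings and preferences of couples.'' \emph{Journal of Economic Theory}, 121, 75--106.

\bibitem[Klaus et al.(2009)]{kkn09}
Klaus, B., F. Klijn, and T. Nakamura (2009), ``Corrigendum to `Stable matchings and preferences of couples'.'' \emph{Journal of Economic Theory}, 144, 2227--2233.

\bibitem[Nguyen and Vohra(2018)]{nv18}
Nguyen, T. and R. Vohra (2018), ``Near-feasible stable matchings with couples.'' \emph{American Economic Review}, 108, 3154--3169.

\bibitem[Ostrovsky(2008)]{o08}
Ostrovsky, M. (2008), ``Stability in supply chain networks.'' \emph{American Economic Review}, 98, 897--923.

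\end{thebibliography}

\end{document}
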